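# DUET: A Proper Polynomial Density Estimator with Factor Below Three at Every Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density estimator is proper if its output belongs to the model being fitted. The minimum distance method is proper and has $\ell_1$ error essentially three times that of the best model member. For degree-$d$ polynomials, SURF lowered this factor when $d\le 8$, and later work reached factor two by giving up properness. We present DUET, a proper estimator with factor $3-\kappa$ and statistical rate $O(\sqrt{(d+1)/n})$, where $\kappa>0$ is a small constant independent of the degree. DUET bins the samples and solves two convex programs, and its output can be required to be a density. We also identify the optimal proper factor of every finite-dimensional linear model as one plus a geometric constant defined by medians. For polynomials of positive degree, this factor stays bounded away from both two and three. By contrast, it tends to three for binned polynomials, and the factor of every linear estimator diverges with the degree. The main tool is a lemma, derived from $H^1$–BMO duality, that glues two polynomials together without raising the degree.

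## 1 Introduction

### 1.1 Background

Fitting a model to data is one of the oldest tasks in statistics, and the model is rarely exactly right. One would like the fitted member to be nearly as good as the best one.

Let $X_1,\dots,X_n$ be independent samples from an unknown density $f$ on $[-1,1]$. Write $\|\cdot\|$ for the $\ell_1$ norm, and for a class $\mathcal C$ of functions let $\mathrm{OPT}_{\mathcal C}(f)=\inf_{q\in\mathcal C}\|f-q\|$. An estimator $\hat f$ has *factor* $c$ for $\mathcal C$ if, for every $f$,

$$\mathbb E\|\hat f-f\|\le c\cdot \mathrm{OPT}_{\mathcal C}(f)+\varepsilon_n,$$

where the *statistical rate* $\varepsilon_n\to0$ does not depend on $f$. The estimator is *proper* if $\hat f\in\mathcal C$. Let $c^\star(\mathcal C)$ be the infimum of the factors of proper, possibly randomized, estimators.

For classes whose comparison sets have finite VC dimension, Yatracos's minimum distance method gives $c^\star(\mathcal C)\le3$ [10, 19]. No smaller constant works for all classes [7], even if the estimator may output mixtures of class members [1]. Any improvement must therefore use the structure of the class.

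Let $\mathcal P_d$ be the polynomials of degree at most $d$, let $\mathcal D_d$ be the densities among them, and let $\mathcal P_{t,d}$ be the piecewise polynomials with at most $t$ pieces of degree at most $d$. The algorithm SURF of Hao, Jain, Orlitsky and Ravindrakumar [12] matches the empirical mass on $d+1$ fixed intervals. This shows $c^\star(\mathcal P_1)\le2.25$, and the bound rises to $2.999$ at $d=8$. Its successor TURF [13] approaches factor 2 at every degree, but it replaces the single polynomial by a number of pieces that grows with $d$. Two questions remain.

- **Q1:** Is degree 8 a limit of SURF's method, or does returning a single polynomial force the factor towards 3 as the degree grows?
- **Q2:** What is the best proper factor? In particular, is it 2, so that properness costs nothing?

Theorem 1 answers Q1: a single factor below 3 works for all degrees. Theorem 3 answers Q2 with a variational formula, which shows that properness has a cost at every positive degree.

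Section 2 sets up the partition and recalls three classical inequalities. Section 3 states the gluing lemma, and Section 4 describes the two routines of DUET. Section 5 treats the optimal factor, and Section 6 compares the guarantees. All proofs are in the appendices.

### 1.2 Relation to Prior Work

The closest results are SURF and TURF. The earlier algorithm ADLS [3] has factor arbitrarily close to 3 for $\mathcal P_{t,d}$ and outputs $O(t)$ pieces. For finite classes, improper estimators attain factor 2 [6, 7], now with optimal sample complexity [2, 16]. They are built from pointwise quantiles of the candidates, an operation that does not preserve polynomials. To our knowledge, no proper factor uniformly below 3 was known for $\mathcal P_d$ or $\mathcal D_d$.

Several ingredients are borrowed. The histogram correction in Theorem 3 is TURF's. The lower bound hides a perturbation at a scale that the samples cannot resolve, as in [7, 8]. Our second fit uses Huber's loss [14].

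On the analytic side, cutoffs built from the logarithm of a maximal function are due to Jones and Journé [15]. Replacing a weight by a regular majorant goes back to Bourgain [5]. Separating the two ends of a polynomial's spectrum with shifted Fejér kernels is a standard device [18]. Theorem 5 is a consequence of the classical Lozinski–Kharshiladze averaging argument [18].

### 1.3 Main Results

Throughout, $C$ denotes an absolute constant that may change from line to line.

**Theorem 1.** *There is an absolute constant $\kappa>0$ such that the following holds. For every $d\ge0$, $n\ge1$ and $\mathcal C\in\{\mathcal P_d,\mathcal D_d\}$, DUET outputs $\hat f\in\mathcal C$ with*

$$\mathbb E\|\hat f-f\|\le(3-\kappa)\,\mathrm{OPT}_{\mathcal C}(f)+C\sqrt{\frac{d+1}{n}}$$

*for every density $f$. It counts the samples in $O(d+1)$ fixed intervals and solves two convex programs in $O(d+1)$ variables.*

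For piecewise polynomials, DUET lowers the factor of ADLS while keeping the number of output pieces independent of the degree.

**Corollary 2.** *For all $t\ge1$ and $d\ge0$, some estimator with values in $\mathcal P_{Ct,d}$ satisfies, with probability at least $4/5$,*

$$\|\hat f-f\|\le\Big(3-\frac\kappa2\Big)\mathrm{OPT}_{\mathcal P_{t,d}}(f)+C\sqrt{\frac{t(d+1)}{n}}.$$

Call $V$ a *linear model* if it is a finite-dimensional space of bounded functions on $[-1,1]$ that contains the constants. Define

$$\lambda(V)=\sup\ \frac{\min_{h\in V}\sum_j\omega_j\|h-q_j\|}{\min_{g\in L_1}\sum_j\omega_j\|g-q_j\|}.$$

The supremum is over finite families $q_j\in V$ and probability weights $\omega_j$ for which the denominator is positive. The denominator is attained at the pointwise weighted median of the $q_j$. Thus $\lambda(V)$ measures the cost of replacing a median by a member of $V$. Taking $h$ to be the $q_j$ nearest to $g$ shows that $1\le\lambda(V)\le2$.

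**Theorem 3.** *Every linear model satisfies*

$$c^\star(V)=1+\lambda(V).$$

*For $V=\mathcal P_d$ and $0<\gamma\le1$, the factor $1+\lambda(V)+\gamma$ is attained with $\varepsilon_n\le C\sqrt{(d+1)/(\gamma n)}$.*

Let $\mathcal B_d$ be the *binned polynomials*: step functions on $d+2$ equal bins whose heights are a polynomial of degree at most $d$ in the bin index.

**Corollary 4.**

1. *For all $d\ge1$, $\ 2<c^\star(\mathcal P_d)\le3-\max\{\kappa,\,2/(d+2)\}$.*
2. *$\liminf_{d\to\infty} c^\star(\mathcal P_d)\ge1+2/\sqrt3>2.15$, and the same holds for $\mathcal D_d$.*
3. *$c^\star(\mathcal B_d)\to3$ as $d\to\infty$.*

The classes $\mathcal B_d$ and $\mathcal P_d$ have the same dimension, and members of both change sign at most $d$ times. Theorem 1 therefore cannot follow from these two properties alone.

Nor can it follow from better interpolation nodes. An estimator is *linear* if it has the form $\frac1n\sum_i\Lambda_n(X_i)$ for maps $\Lambda_n:[-1,1]\to\mathcal P_d$. SURF's interpolation on a fixed interval is linear for every choice of nodes.

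**Theorem 5.** *Every linear estimator for $\mathcal P_d$ has factor at least $\frac{2}{\pi^2}\log(d+1)-\frac32$.*

## 2 Intervals and Partitions

The substitution $h(x)\mapsto h(\cos\theta)\sin\theta$ maps $L_1[-1,1]$ onto $L_1[0,\pi]$ and preserves norms, integrals and nonnegativity. With $N=d+1$, it maps $\mathcal P_d$ onto

$$\mathcal S_N=\mathrm{span}\{\sin\theta,\dots,\sin N\theta\}.$$

Sections 2–4 work in the variable $\theta$.

Divide $[0,\pi]$ into $m$ equal *cells* $I_1,\dots,I_m$. For a function or measure $\nu$, let $\Pi\nu$ be the step function with the same mass as $\nu$ on each cell. The map $\Pi$ does not increase the norm. Let $\mu_n$ be the empirical measure and put $\eta=\pi N/m$.

**Lemma 6.** *Every $p\in\mathcal S_N$ satisfies*

$$\|p-\Pi p\|\le\eta\|p\|,\qquad \sum_i|I_i|\max_{I_i}|p|\le(1+\eta)\|p\|.$$

*Moreover, $\mathbb E\|\Pi(\mu_n-f)\|\le\sqrt{m/n}$.*

For a function $\psi$ on the circle $\mathbb R/2\pi\mathbb Z$, let $\psi_J$ be its mean on an arc $J$. Its BMO norm and its maximal function are

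$$\|\psi\|_*=\sup_J\frac1{|J|}\int_J|\psi-\psi_J|,\qquad M\psi(\theta)=\sup_{J\ni\theta}|\psi|_J.$$

A function on $[0,\pi]$ is extended evenly before either is computed. We use the following facts, with integrals over the circle.

- **(F1) Bernstein–Zygmund** [20]. A trigonometric polynomial $p$ of degree at most $N$ satisfies $\int|p'|\le N\int|p|$.
- **(F2) Hardy–Littlewood and Coifman–Rochberg** [9, 11]. For bounded nonzero $u$, we have $\int(Mu)^2\le C\int u^2$ and $\|\log Mu\|_*\le C$.
- **(F3) Fefferman** [11, Chapter VI]. If $F$ and $\psi$ are bounded and $F$ has only strictly positive frequencies, then $|\int F\psi|\le C\|\psi\|_*\int|F|$.

The *envelope* of a step function $b$ is the step function $b^\#$ whose value on $I_i$ is

$$\max_{J\supseteq I_i}\Big(\frac1{|J|}\int_J\sqrt{|b|}\Big)^2,$$

where $J$ ranges over unions of consecutive cells.

**Lemma 7.** *There is an absolute constant $C_1\ge1$ such that every nonzero step function $b$ satisfies*

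$$|b|\le b^\#,\qquad\|b^\#\|\le C_1\|b\|,\qquad\|\log b^\#\|_*\le C_1.$$

## 3 Gluing Polynomials

Suppose that $q_1$ fits the data well in one region and $q_0$ in another. A cutoff $\psi$ combines them into $\psi q_1+(1-\psi)q_0$, which is generally not a polynomial. The next lemma turns it back into a polynomial of the same degree, at a cost independent of that degree.

**Lemma 8.** *There is an absolute constant $C_2$ with the following property. For all $N\ge1$, all $q_0,q_1\in\mathcal S_N$ and every measurable $\psi:[0,\pi]\to[0,1]$, some $h\in\mathcal S_N$ satisfies*

$$\|h-\psi q_1-(1-\psi)q_0\|\le C_2\,\|\psi\|_*\,\|q_1-q_0\|.$$

*If $q_0$ and $q_1$ are nonnegative on $[0,\pi]$, then $h$ can be chosen nonnegative there.*

## 4 The Fit and Refit Routines

Let $y=\Pi\mu_n$, and call $b(h)=y-\Pi h$ the *residual* of $h$. The lemmas below are deterministic. For $\mathcal C=\mathcal P_d$ they hold for any step function $y$, and for $\mathcal C=\mathcal D_d$ they hold whenever $\int y=1$.

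### 4.1 The FIT Routine

FIT computes

$$h_0\in\arg\min_{h\in\mathcal C}\|b(h)\|,\qquad b_0=b(h_0),\qquad\delta=\|b_0\|.$$

If $\delta=0$, DUET outputs $h_0$. Otherwise FIT returns the positive *local scale*

$$w=\delta\, b_0^\#/\|b_0^\#\|.$$

For a competitor with residual $b$, the triangle inequality gives $\|b_0-b\|\le2\|b\|$, which leads to factor 3. This is tight when the two residuals have equal norms and disjoint supports.

The next lemma shows that a nearly optimal residual cannot avoid the scale $w$. If it did, gluing the competitor to $h_0$ would produce a better fit than $h_0$.

**Lemma 9.** *There is an absolute constant $T\ge2$ such that the following holds whenever $\eta\le1/2$ and $\delta>0$. If $q\in\mathcal C$ has residual $b$ with $\|b\|\le2\delta$, then*

$$\int_{\{|b|\le Tw\}}|b|\ \ge\ \frac{3\delta}8.$$

### 4.2 The REFIT Routine

Since $T$ does not depend on $m$, we may now fix

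$$\beta=2/T,\qquad\kappa=\beta/32,\qquad m=\lceil64\pi N/\beta\rceil.$$

Huber's loss at scale $w$ is $H_w(u)=u^2/(2w)$ for $|u|\le w$, and $H_w(u)=|u|-w/2$ otherwise. REFIT outputs

$$\hat f\in\arg\min_{h\in\mathcal C}\int\Big[(1-\beta)|b(h)|+\beta H_w(b(h))\Big].$$

The Huber term makes residuals below the local scale slightly cheaper. It spreads the residual of $\hat f$ so that it overlaps the residual of every nearly optimal competitor.

**Lemma 10.** *Every $q\in\mathcal C$ satisfies $\|\hat f-q\|\le(2-\kappa)\|b(q)\|$.*

Both objectives are sums over $m$ cells. For $\mathcal P_d$, FIT is a linear program and REFIT is a convex quadratic program. For $\mathcal D_d$, one adds the convex constraints of unit mass and nonnegativity. Computing $w$ takes $O(m^2)$ operations.

## 5 The Optimal Factor

The upper bound in Theorem 3 rounds an improper estimate into the model.

**Lemma 11.** *For every linear model $V$ and every $g\in L_1$, some $h\in V$ satisfies $\|h-q\|\le\lambda(V)\|g-q\|$ for all $q\in V$.*

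The matching lower bound holds for every proper estimator.

**Lemma 12.** *Let $q_1,\dots,q_k$ belong to a linear model $V$, let $\omega_j$ be probability weights, and let $g$ be bounded with $\sum_j\omega_j\|g-q_j\|>0$. Then*

$$c^\star(V)\ge1+\frac{\min_{h\in V}\sum_j\omega_j\|h-q_j\|}{\sum_j\omega_j\|g-q_j\|}.$$

*If $g$ and all the $q_j$ have integral zero, the same bound holds for the class of densities in $V$.*

## 6 Comparison and Limitations

The table compares guarantees against the best single polynomial. Here $\gamma>0$ is any fixed constant, and every row has statistical rate $O(\sqrt{(d+1)/n})$.

| Estimator | Output | Degrees | Factor |
|---|---|---|---|
| Minimum distance [10, 19] | one polynomial | all | $3$ |
| SURF [12] | one polynomial | $1\le d\le8$ | $2.25$ to $2.999$ |
| TURF [13] | piecewise polynomial | all | $2+\gamma$ |
| DUET | one polynomial | all | $3-\kappa$ |
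| Theorem 3 | one polynomial | all | $c^\star(\mathcal P_d)+\gamma$ |

We have not computed $\kappa$. The proof makes it very small and the constant in the rate correspondingly large. Theorem 1 thus establishes a uniform gap, and we make no claim about practical performance. For moderate degrees, the explicit bound $3-2/(d+2)$ is more informative, and it improves on SURF's bounds for $4\le d\le8$.

We do not know a closed form for $\lambda(\mathcal P_d)$, or whether the estimator of Theorem 3 can be computed in time polynomial in $d$.

## References

[1] A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal. How fast can you find a good hypothesis? *COLT*, 2026.

[2] A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal, R. Stevens, L.-Y. Zou. A good way to find good hypotheses. arXiv:2612.03066, 2026.

[3] J. Acharya, I. Diakonikolas, J. Li, L. Schmidt. Sample-optimal density estimation in nearly-linear time. *SODA*, 2017.

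[4] F. Bohnenblust. Convex regions and projections in Minkowski spaces. *Ann. of Math.* 39, 1938.

[5] J. Bourgain. New Banach space properties of the disc algebra and $H^\infty$. *Acta Math.* 152, 1984.

[6] O. Bousquet, M. Braverman, K. Efremenko, G. Kol, S. Moran. Statistically near-optimal hypothesis selection. *FOCS*, 2021.

[7] O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.

[8] S.-O. Chan, I. Diakonikolas, R. Servedio, X. Sun. Near-optimal density estimation in near-linear time using variable-width histograms. *NeurIPS*, 2014.

[9] R. Coifman, R. Rochberg. Another characterization of BMO. *Proc. Amer. Math. Soc.* 79, 1980.

[10] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[11] J. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.

[12] Y. Hao, A. Jain, A. Orlitsky, V. Ravindrakumar. SURF: A simple, universal, robust, fast distribution learning algorithm. *NeurIPS*, 2020.

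[13] Y. Hao, A. Jain, A. Orlitsky, V. Ravindrakumar. TURF: A two-factor, universal, robust, fast distribution learning algorithm. *ICML*, 2022.

[14] P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 1964.

[15] P. Jones, J.-L. Journé. On weak convergence in $H^1(\mathbb R^d)$. *Proc. Amer. Math. Soc.* 120, 1994.

[16] S. Kale, A. Shaeiri, K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.

[17] M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.

[18] P. Wojtaszczyk. *Banach Spaces for Analysts*. Cambridge University Press, 1991.

[19] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13, 1985.

[20] A. Zygmund. *Trigonometric Series*. Cambridge University Press, 1959.

## Appendix A. Introduction

### A.1 Proof of Theorem 1

For every $q\in\mathcal C$,

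$$\|b(q)\|\le\|f-q\|+\|\Pi(\mu_n-f)\|.\tag{1}$$

Lemma 10 and the triangle inequality give

$$\|\hat f-f\|\le(3-\kappa)\|f-q\|+2\|\Pi(\mu_n-f)\|.$$

Take the infimum over $q$ and apply Lemma 6. ∎

### A.2 Proof of Corollary 2

We may assume $t\le n$, since otherwise the zero function suffices. For a signed measure $\nu$, let $\|\nu\|_{k,J}$ be the supremum of $\sum_{i\le k}|\nu(J_i)|$ over disjoint subintervals $J_i$ of $J$. We omit $J$ when it is $[-1,1]$, and write $\|\cdot\|_J$ for the $\ell_1$ norm on $J$.

We use two known results. First, the VC inequality gives $\mathbb E\|\mu_n-f\|_k\le C\sqrt{k/n}$ [10]. Second, ADLS outputs $h\in\mathcal P_{Ct,d}$ such that, with probability at least $9/10$ [3],

$$\|h-f\|\le4\,\mathrm{OPT}_{\mathcal P_{t,d}}(f)+C\sqrt{t(d+1)/n}.$$

Put $R=\lceil64t/\kappa\rceil$ and $\Delta=\|\mu_n-h\|_{Rm}>0$. Sweep from left to right, closing the current interval $J$ as soon as $\|\mu_n-h\|_{m,J}\ge2\Delta/R$. By the definition of $\Delta$, this happens fewer than $R$ times.

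The swept quantity is right-continuous and almost surely has jumps of size at most $1/n$. Hence it is at most $\rho=2\Delta/R+1/n$ on each interval. Refine the partition by the breakpoints of $h$. On each of the resulting $O(t)$ intervals, run DUET for $\mathcal P_d$ on the restriction of $\mu_n$, after an affine change of variable.

Fix $q\in\mathcal P_{t,d}$. If $q$ has no breakpoint inside $J$, Lemma 10 gives

$$\|\hat f-f\|_J\le(3-\kappa)\|f-q\|_J+2\|\mu_n-f\|_{m,J}.$$

Suppose instead that $q$ has $j\ge1$ breakpoints inside $J$. Lemma 10, with competitor $h$, gives $\|\hat f-h\|_J\le2\rho$. Also, $J$ splits into at most $(j+1)m$ intervals on which $h-q$ has constant sign, so

$$\|h-q\|_J\le(j+1)\rho+\|\mu_n-f\|_{(j+1)m,J}+\|f-q\|_J.$$

Therefore

$$\|\hat f-f\|_J\le2\|f-q\|_J+(j+3)\rho+\|\mu_n-f\|_{(j+1)m,J}.$$

Summing over $J$,

$$\|\hat f-f\|\le(3-\kappa)\|f-q\|+4t\rho+2\|\mu_n-f\|_{Ctm}.$$

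Finally, $4t\rho\le\frac\kappa8\big(\|h-f\|+\|\mu_n-f\|_{Rm}\big)+4t/n$. The ADLS guarantee, the VC inequality and Markov's inequality complete the proof. ∎

### A.3 Proof of Theorem 3

The lower bound is Lemma 12 with $g$ a weighted median of the $q_j$.

For the upper bound, fix $\eta\le1/2$ and a partition into $m$ cells such that $\|p-\Pi p\|\le\eta\|p\|$ for all $p\in V$. Sufficiently small equal cells work because $V$ is finite-dimensional. For $\mathcal P_d$, Lemma 6 allows $m=\lceil\pi N/\eta\rceil$.

Let $h_0$ minimize $\|b(h)\|$ over $V$, and put $g=h_0+b(h_0)$. For $q\in V$,

$$g-q=b(q)+(h_0-q)-\Pi(h_0-q).$$

Also $\|h_0-q\|\le2\|\Pi(h_0-q)\|\le4\|b(q)\|$. Hence $\|g-q\|\le(1+4\eta)\|b(q)\|$.

Output the element of $V$ that Lemma 11 assigns to $g$. By (1) and $\lambda(V)\le2$, its expected error is at most

$$(1+\lambda(V)+8\eta)\,\mathrm{OPT}_V(f)+6\sqrt{m/n}.$$

Take $\eta=\gamma/8$. ∎

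### A.4 Proof of Corollary 4

**Part 1.** The median of $x$, $-x$ and $1$ on $[-1,1]$ is $|x|$. It is the unique minimizer of the sum of the three distances, and it is not a polynomial. Hence $\lambda(\mathcal P_d)>1$.

Theorem 1 gives the upper bound $3-\kappa$. For the other bound, Bohnenblust [4] showed that every hyperplane in a $k$-dimensional normed space is the range of a projection of norm at most $2-2/k$. For $g\notin\mathcal P_d$, apply this to $\mathcal P_d\subset\mathcal P_d+\mathbb Rg$. The image $h$ of $g$ satisfies

$$\|h-q\|\le\Big(2-\frac2{d+2}\Big)\|g-q\|\qquad\text{for all }q\in\mathcal P_d.$$

Thus $\lambda(\mathcal P_d)\le2-2/(d+2)$.

**Part 2.** Work on $[0,\pi]$. Let $k=\lceil N/2\rceil$ and $u_j=\sin(k\theta+2\pi j/3)$ for $j=0,1,2$. Then $\|u_j\|=2$, and $\|u_i-u_j\|=2\sqrt3$ for $i\ne j$. Their median $u$ therefore satisfies

$$\sum_j\|u_j-u\|=\frac12\sum_{i<j}\|u_i-u_j\|=3\sqrt3.$$

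Almost everywhere, $\sum_j\operatorname{sign}u_j=\operatorname{sign}\sin3k\theta$. This function is orthogonal to $\mathcal S_N$ because $3k>N$. So every $h\in\mathcal S_N$ satisfies

$$\sum_j\|u_j-h\|\ge\sum_j\int(u_j-h)\operatorname{sign}u_j=6.$$

Choose $v\in\mathcal S_{N-k}$ with $\|v-1\|\to0$ as $N\to\infty$, and set

$$q_j=\cos(2\pi j/3)\sin k\theta+\sin(2\pi j/3)\,v(\theta)\cos k\theta\ \in\mathcal S_N.$$

Let $g$ be the median of the $q_j$. Then $\|q_j-u_j\|\to0$ and $\|g-u\|\to0$.

The functions $u_j$ and $u$ change sign under a shift by $\pi/k$, so their integrals tend to zero. Return to $[-1,1]$ and subtract from $g$ and from each $q_j$ its mean. This changes each by $o(1)$ in norm. Lemma 12 now gives the lower bound $1+6/(3\sqrt3)-o(1)$ for both classes.

**Part 3.** Index the bins by $0,\dots,d+1$. For a step function $h$ with bin masses $h_i$, let

$$\ell(h)=\sum_i(-1)^i\binom{d+1}{i}h_i\Big/\max_i\binom{d+1}{i}.$$

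The functional $\ell$ has norm one and kernel $\mathcal B_d$.

Fix $k\ge2$, and let $e_1,\dots,e_k$ be supported on $k$ central bins, one bin each, with $\ell(e_j)=1$. Then $1\le\|e_j\|\to1$ as $d\to\infty$. Put $g=e_1$ and $q_j=g-e_j\in\mathcal B_d$.

For $h\in\mathcal B_d$, the function $v=g-h$ has $\|v\|\ge\ell(v)=1$. Since the $e_j$ have disjoint supports,

$$\frac1k\sum_j\|h-q_j\|=\frac1k\sum_j\|e_j-v\|\ge1+\Big(1-\frac2k\Big)\|v\|\ge2-\frac2k.$$

Thus $\liminf_d\lambda(\mathcal B_d)\ge2-2/k$ for every $k$, and Theorem 3 applies. ∎

### A.5 Proof of Theorem 5

Suppose that a linear estimator has factor $c$. The map $Q_nf=\mathbb E_f\Lambda_n(X)$ extends linearly from densities to $L_1$. By Jensen's inequality, every density satisfies

$$\|Q_nf-f\|\le c\,\mathrm{OPT}_{\mathcal P_d}(f)+\varepsilon_n.$$

Since $\mathrm{OPT}_{\mathcal P_d}(f)\le1$, the operator norm of $Q_n$ is at most $c+1+\varepsilon_n$. Since $\mathcal D_d$ spans $\mathcal P_d$, the restriction of $Q_n$ to $\mathcal P_d$ tends to the identity. Composing $Q_n$ with the inverse of this restriction gives a projection $P$ onto $\mathcal P_d$ of norm at most $c+1+o(1)$.

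View $P$ as a projection from odd functions on the circle onto $\mathcal S_N$. Let $O$ take the odd part of a function, and let $\tau_s$ be translation by $s$. The average of $\tau_{-s}PO\tau_s$ over $s$ multiplies the frequencies $1\le|j|\le N$ by $1/2$ and removes all others.

The $N$th Fourier partial sum has $L_1$ operator norm at least $\frac4{\pi^2}\log N$ [20]. Hence $\|P\|\ge\frac12\big(\frac4{\pi^2}\log N-1\big)$. Let $n\to\infty$. ∎

## Appendix B. Intervals and Partitions

### B.1 Proof of Lemma 6

On $I_i$ we have $|p-\Pi p|\le\int_{I_i}|p'|$, and hence $|p|\le|\Pi p|+\int_{I_i}|p'|$. Multiply by $|I_i|=\pi/m$, sum over $i$ and apply (F1). This proves the first two claims.

If $f_i$ is the probability of $I_i$, then $\mathbb E\|\Pi(\mu_n-f)\|\le\sum_i\sqrt{f_i/n}\le\sqrt{m/n}$. ∎

### B.2 Proof of Lemma 7

Taking $J=I_i$ gives $|b|\le b^\#$. Let $u=\sqrt{|b|}$. By (F2), it suffices to show that $\sqrt{b^\#}\le Mu\le6\sqrt{b^\#}$ almost everywhere. The first inequality is immediate.

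For the second, take an arc $J\ni\theta$. If $J$ is shorter than a cell, it meets at most two adjacent cells, so $u_J\le2\sqrt{b^\#(\theta)}$.

Otherwise, fold $J$ into $[0,\pi]$, which covers each point at most twice. The cells meeting the image form an interval $J'\ni\theta$ of length at most $3|J|$. Hence

$$\int_Ju\le2\int_{J'}u\le6|J|\sqrt{b^\#(\theta)}.\qquad∎$$

## Appendix C. Gluing Polynomials

### C.1 Proof of Lemma 8

In this proof, norms are taken over the whole circle, and convolution is normalized by $1/2\pi$. Put $p=q_1-q_0$, which is odd, and extend $\psi$ evenly. Let $\Gamma=\|\psi\|_*\|p\|$. If $\Gamma=0$, then $\psi$ is constant or $p=0$, and the claim is trivial. Assume $\Gamma>0$.

**Step 1: an oscillation bound.** Let $\varphi(x)=N/(1+N|x|)^2$ for $|x|\le\pi$, extended periodically. We claim that

$$\iint\varphi(x-z)\,|\psi(x)-\psi(z)|\,|p(z)|\,dx\,dz\le C\Gamma.\tag{2}$$

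Divide the circle into $2N$ arcs $J_i$ of length $\pi/N$, with $J_1,\dots,J_N$ covering $[0,\pi]$. Suppose that $J_i$ and $J_{i'}$ are $j$ positions apart. Then $\varphi(x-z)\le CN/(1+j)^2$ on $J_i\times J_{i'}$.

Enlarging an arc by a factor of at most two changes the mean of $\psi$ by at most $2\|\psi\|_*$. Both arcs reach a common arc after $C\log(2+j)$ such enlargements. So the mean of $|\psi(x)-\psi(z)|$ on $J_i\times J_{i'}$ is at most $C\|\psi\|_*\log(2+j)$.

Since $\sum_j\log(2+j)/(1+j)^2$ converges, the left side of (2) is at most

$$C\|\psi\|_*\sum_{i'}\frac1N\max_{J_{i'}}|p|.$$

Lemma 6, with $m=N$, gives (2).

**Step 2: approximating $\psi p$ at the same degree.** Let $Y$ be the closed subspace of complex $L_1$ consisting of functions with no frequency below $-N$. By Hahn–Banach, the distance from $\psi p$ to $Y$ is the supremum of $|\int\sigma\psi p|$ over functions $\sigma$ with $|\sigma|\le1$ that annihilate $Y$.

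Such a $\sigma$ has only frequencies above $N$, so $\sigma p$ has only strictly positive frequencies. By (F3), $|\int\sigma p\,\psi|\le C\Gamma$. Hence some $u\in Y$ satisfies $\|u-\psi p\|\le C\Gamma$.

Let

$$K(x)=\frac1{2N}\Big(\frac{\sin Nx}{\sin(x/2)}\Big)^2$$

be the Fejér kernel, with Fourier coefficients $(1-|j|/2N)_+$. Define

$$K_+(x)=e^{-iNx}K(x),\qquad W(x)=2\operatorname{Re}K_+(x)=2\cos(Nx)K(x).$$

These kernels have three properties.

- Convolution with $K_+$ does not increase the norm, and it removes all frequencies above $N$.
- The Fourier coefficients of $W$ equal 1 on $[-N,N]$, so convolution with $W$ fixes $\mathcal S_N$.
- The explicit formula gives $|W|+|W'|/N\le C\varphi$.

It follows that $r_0=2\operatorname{Re}(K_+*u)$ has degree at most $N$, and that $\|r_0-W*(\psi p)\|\le C\Gamma$. Moreover,

$$W*(\psi p)-\psi p=W*(\psi p)-\psi\,(W*p)$$

has norm at most $C\Gamma$ by (2). Since $\psi p$ is odd, the odd part $r\in\mathcal S_N$ of $r_0$ satisfies

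$$\|r-\psi p\|\le C\Gamma.\tag{3}$$

Taking $h=q_0+r$ proves the first assertion.

**Step 3: bounding the negative part.** Suppose now that $q_0,q_1\ge0$ on $[0,\pi]$. For $i\le N$, let $\psi_i\in[0,1]$ be the mean of $\psi$ on $J_i$, and define

$$e_i=r-\psi_ip\in\mathcal S_N,\qquad A_i=\max_{J_i}\big(|e_i|+|e_i'|/N\big).$$

We have $e_i=W*e_i$ and $e_i=(r-\psi p)+(\psi-\psi_i)p$. Also $\varphi(\theta-z)\le C\varphi(x-z)$ whenever $\theta,x\in J_i$. Therefore

$$\frac{A_i}N\le C\int_{J_i}\!\int\varphi(x-z)\Big(|r-\psi p|(z)+|\psi(x)-\psi(z)|\,|p(z)|\Big)dz\,dx.$$

Summing over $i$ and using (2), (3) and $\int\varphi\le2$ gives

$$\sum_iA_i/N\le C\Gamma.\tag{4}$$

Let $\zeta(\theta)=\min\{1,N\theta,N(\pi-\theta)\}$. Since $e_i$ vanishes at $0$ and $\pi$, we have $|e_i|\le A_i\zeta$ on $J_i$. Hence, on $J_i$,

$$q_0+r=\psi_iq_1+(1-\psi_i)q_0+e_i\ge-A_i\zeta.\tag{5}$$

**Step 4: restoring nonnegativity.** It suffices to find an absolute constant $c_0>0$ and functions $z_i\in\mathcal S_N$ such that

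$$z_i\ge0\text{ on }[0,\pi],\qquad z_i\ge c_0\zeta\text{ on }J_i,\qquad\|z_i\|\le C/N.$$

Indeed, $h=q_0+r+c_0^{-1}\sum_iA_iz_i$ is then nonnegative by (5). By (3) and (4), it is within $C\Gamma$ of $q_0+\psi p$.

For $N=1$, take $z_1=\sin\theta$. For $N\ge2$, let $k=\lceil N/2\rceil$ and

$$U(s)=\frac{\sin s}{k^2}\Big(\frac{\sin(ks/2)}{\sin(s/2)}\Big)^4,\qquad G(x)=\int_x^\pi U(s)\,ds.$$

The function $U$ is a sine polynomial of degree $2k-1\le N$, so $G$ is an even trigonometric polynomial of degree at most $N$. On $[0,\pi]$,

$$0\le U(s)\le C\min\{N^2s,\ N^{-2}s^{-3}\}.$$

Hence $G\ge0$ and $\int_0^\pi G=\int_0^\pi sU(s)\,ds\le C/N$. For $0\le s\le3\pi/(2N)$ we have $s\le3\pi/4$ and $ks/2\le\pi/2$. So $U(s)\ge c_0N^2s$ on this range, for a small absolute constant $c_0$.

Let $\theta_i$ be the midpoint of $J_i$, and put

$$z_i(\theta)=G(\theta-\theta_i)-G(\theta+\theta_i).$$

Then $z_i\in\mathcal S_N$ and $\|z_i\|\le C/N$. For $\theta\in[0,\pi]$, set $a=\min\{\theta+\theta_i,\,2\pi-\theta-\theta_i\}$. Since $|\theta-\theta_i|\le a\le\pi$,

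$$z_i(\theta)=\int_{|\theta-\theta_i|}^{a}U\ge0.$$

Now let $\theta\in J_i$, so that $|\theta-\theta_i|\le\pi/(2N)$. If $a\ge3\pi/(2N)$, then $z_i(\theta)\ge c_0\pi^2$. Otherwise, by symmetry about $\pi/2$, we may assume $a=\theta+\theta_i$. Then

$$z_i(\theta)\ge2c_0N^2\theta\theta_i\ge c_0\pi N\theta.$$

In both cases $z_i(\theta)\ge c_0\zeta(\theta)$. ∎

## Appendix D. The Fit and Refit Routines

### D.1 Proof of Lemma 9

Note that $\|b\|\ge\delta>0$. Let $L\ge1$ be a constant chosen below. Let $\chi$ equal 1 on $(-\infty,L]$, equal 0 on $[2L,\infty)$, and be linear in between. Define the step function

$$\psi=\chi\big(\log b^\#-\log b_0^\#\big).$$

Composing with a $(1/L)$-Lipschitz function multiplies the BMO norm by at most $2/L$. Lemma 7 therefore gives $\|\psi\|_*\le4C_1/L$. By Lemma 6, $\|q-h_0\|\le2\|b-b_0\|\le6\delta$.

Apply Lemma 8 with $q_1=q$ and $q_0=h_0$, taking $h$ nonnegative if $\mathcal C=\mathcal D_d$. Multiplication by the step function $\psi$ commutes with $\Pi$, so

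$$\|b(h)\|\le\int\psi|b|+\int(1-\psi)|b_0|+\frac{24C_1C_2}{L}\,\delta.$$

Where $\psi<1$, we have $|b_0|\le b_0^\#\le e^{-L}b^\#$. So the second integral is at most $2C_1e^{-L}\delta$.

Where $\psi>0$, we have $|b|\le b^\#\le e^{2L}b_0^\#\le C_1e^{2L}w$.

Fix $L$ so that $2C_1e^{-L}+24C_1C_2/L\le1/8$, and put $T=C_1e^{2L}$. Then

$$\|b(h)\|\le\int_{\{|b|\le Tw\}}|b|+\frac\delta8.$$

It remains to show that $\|b(h)\|\ge\delta/2$. For $\mathcal P_d$, this follows from the definition of $\delta$.

For $\mathcal D_d$, write $h=ah'$ with $a\ge0$ and $h'\in\mathcal D_d$. Since $\int y=1$,

$$\|h-h'\|=|1-a|=\Big|\int b(h)\Big|\le\|b(h)\|.$$

Hence $\delta\le\|b(h')\|\le2\|b(h)\|$. ∎

### D.2 Proof of Lemma 10

Both programs have minimizers, because $\mathcal C$ is closed and their objectives are coercive by Lemma 6. Write $b=b(q)$ and $\hat b=b(\hat f)$. We show that

$$\|\hat b-b\|\le(2-\beta/16)\|b\|.\tag{6}$$

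This suffices, because $\eta\le\beta/64$ and Lemma 6 then gives

$$\|\hat f-q\|\le\frac{\|\hat b-b\|}{1-\beta/64}\le(2-\beta/32)\|b\|.$$

If $\delta=0$, then $\hat b=0$ and (6) holds. Assume $\delta>0$.

Let $s=H_w'(\hat b)$, which is $\hat b/w$ clipped to $[-1,1]$. Since $\mathcal C$ is convex, the derivative of the REFIT objective at $\hat f$ in the direction of $q$ is nonnegative. By convexity of the norm,

$$0\le(1-\beta)\big(\|b\|-\|\hat b\|\big)+\beta\int s\,(b-\hat b).$$

Pointwise $s\hat b\ge|\hat b|-w/4$, and $\int w=\delta$. Hence

$$\|\hat b\|\le(1-\beta)\|b\|+\beta\int sb+\frac{\beta\delta}4.\tag{7}$$

Applying (7) with competitor $h_0$ gives $\|\hat b\|\le5\delta/4$. So if $\|b\|\ge2\delta$, then $\|\hat b-b\|\le\frac{13}8\|b\|$, and (6) holds.

Now let $\|b\|<2\delta$. Define the overlap

$$v=\min\{|b|,|\hat b|\}\,\mathbf 1\{b\hat b>0\},$$

so that $\|\hat b-b\|=\|\hat b\|+\|b\|-2\int v$.

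On $\Omega=\{|b|\le Tw\}$ we have $sb\le Tv$. Indeed, $sb\le0$ where $b\hat b\le0$, and elsewhere on $\Omega$,

$$sb=|b|\min\{1,|\hat b|/w\}\le\min\{|b|,T|\hat b|\}\le Tv.$$

Outside $\Omega$, use $sb\le|b|$. Lemma 9 then gives

$$\int sb\le T\int v+\|b\|-\frac{3\delta}8.$$

Substituting into (7), with $\beta T=2$,

$$\|\hat b\|\le\|b\|+2\int v-\frac{\beta\delta}8.$$

Therefore $\|\hat b-b\|\le2\|b\|-\beta\delta/8$. Since $\delta>\|b\|/2$, this proves (6). ∎

## Appendix E. The Optimal Factor

### E.1 Proof of Lemma 11

We must show that the closed balls in $V$ with centers $q$ and radii $\lambda(V)\|g-q\|$ have a common point. They are compact, so it suffices to treat finitely many centers $q_1,\dots,q_k$.

The expression $\sum_j\omega_j(\|h-q_j\|-\lambda(V)\|g-q_j\|)$ is continuous, convex in $h$, and linear in $\omega$ on the compact simplex. The minimax theorem [17] gives

$$\min_{h\in V}\max_j\big(\|h-q_j\|-\lambda(V)\|g-q_j\|\big)=\max_\omega\min_{h\in V}\sum_j\omega_j\big(\|h-q_j\|-\lambda(V)\|g-q_j\|\big),$$

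where the minima are attained by coercivity. The right side is at most zero by the definition of $\lambda(V)$. ∎

### E.2 Proof of Lemma 12

Rescale the domain to $[0,1]$. Subtract a common constant from $g$ and the $q_j$ so that $\int g=0$. Let $A$ and $D$ be the numerator and denominator in the statement. Fix an integer $r\ge4$, and choose $\alpha>0$ such that

$$\alpha(2r+1)\max\{\|g\|_\infty,\ \max_j\|q_j\|_\infty\}\le1.$$

**The hard densities.** Divide $[0,1]$ into $B$ equal blocks, and let a bar denote averaging over each block. Divide each block into $r$ equal parts. Let $S$ contain one part from each block, chosen uniformly and independently. Define

$$f_{j,S}=1+\alpha\bar q_j+\alpha r\,\mathbf 1_S\,(\bar g-\bar q_j).$$

This function takes values in $[0,2]$ and has the same mass as $1+\alpha\bar g$ on every block. It is therefore a density.

Below, $o(1)$ refers to $B\to\infty$ with everything else fixed. Comparing with $1+\alpha q_j$ gives

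$$\mathrm{OPT}_V(f_{j,S})\le\alpha\|g-q_j\|+o(1).\tag{8}$$

If $\int q_j=0$, this competitor is itself a density, so the argument also covers the lemma's last assertion.

**The loss of a proper output.** Write an element of $V$ as $1+\alpha h$. Integrating separately off and on $S$,

$$\begin{aligned}\frac1\alpha\|1+\alpha\bar h-f_{j,S}\|&=\Big(1-\frac1r\Big)\|\bar h-\bar q_j\|+\Big\|\frac{\bar h-\bar q_j}r-(\bar g-\bar q_j)\Big\|\\&\ge\Big(1-\frac2r\Big)\|\bar h-\bar q_j\|+\|\bar g-\bar q_j\|.\end{aligned}$$

Since $V$ is finite-dimensional, $\|h-\bar h\|\le o(1)\|h\|$ uniformly over $V$. So for large $B$, uniformly in $h$ and $S$,

$$\|1+\alpha h-f_{j,S}\|\ge\alpha\Big[\Big(1-\frac3r\Big)\|h-q_j\|+\|g-q_j\|\Big]-o(1).\tag{9}$$

**Indistinguishability.** If $x_1,\dots,x_n$ lie in distinct blocks, independence gives

$$\mathbb E_S\prod_if_{j,S}(x_i)=\prod_i\big(1+\alpha\bar g(x_i)\big),$$

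which does not depend on $j$. Such samples have total probability at least $1-n^2/B$.

Draw $j$ with probability $\omega_j$, draw $S$, and run a proper factor-$c$ estimator on samples from $f_{j,S}$. Conditional on the samples lying in distinct blocks, its output is independent of $j$. By (8) and (9),

$$\Big(1-\frac{n^2}B\Big)\alpha\Big[\Big(1-\frac3r\Big)A+D\Big]-o(1)\le c\,\alpha D+\varepsilon_n.$$

Let $B\to\infty$, then $n\to\infty$. Dividing by $\alpha D$ and letting $r\to\infty$ gives $c\ge1+A/D$. ∎
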